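\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=1.9em,topsep=3pt}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\SE}{\widehat{\mathrm{SE}}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bfseries Query Savings in Anytime-Valid Model Evaluation:\\[2pt]
A Short Proof by Optional Stopping}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The PACE methods of Kuang and Xia find the best $K$ of $M$ models, or decide whether a target is among them, by betting against candidate hypotheses. They are anytime valid and stop whenever the relevant gap $d$ is positive. When one pair of models approaches a tie, they use $\Theta(d^{-2}\log(1/d))$ questions on average, and at error level $\alpha$ selective querying asymptotically needs at most $2/(M(1-2\alpha))$ times the queries of full observation. We give a short, self-contained proof of these results, for both tasks and with the same assumptions and constants. The proof looks at one wealth account at one stopping time. Unless the procedure stops early or rejects a true hypothesis, $d^2$ times the number of questions equals, to first order, a sum of squared errors of sample means. This sum has the same law under both query rules, and the Efron--Stein inequality shows that it is concentrated. The central limit estimates, changes of measure, Brownian occupation times and uniform integrability argument of the original proof are not needed. We also obtain explicit rates for the error terms.
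\end{abstract}

\section{Introduction}

Comparing $M$ models on a stream of test questions is expensive if each model answers each question. When the decision concerns only membership in the Top-$K$, most models are soon seen to lie far from the cutoff, and further answers from them add little. A good procedure should spend its queries on the close competitors without having to ask many more questions.

Kuang and Xia~\cite{kx} show that their framework PACE achieves this. They first prove error control and termination (their Theorems~1 and~2). Their central efficiency result compares selective querying with full observation as the gap $d$ between two boundary models tends to zero (their Theorems~3 and~4, one for each task). Both rules need order $d^{-2}\log(1/d)$ questions, the ratio of the expected numbers is asymptotically at most $1/(1-2\alpha)$, and the selective rule averages two queries per question.

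The proof of this comparison is long. It derives a limit law for log wealth at an exact tie, transfers the law to small gaps by exponential tilting, and extends it uniformly over a window of times. A Brownian occupation-time argument shows that both competing accounts bet often enough for the law to apply. The random initial phase is handled through auxiliary score sequences and a double limit. A second tilt controls early stopping, and a further tail bound gives uniform integrability.

We prove the same four theorems without these steps. Three observations make this possible.
\begin{itemize}[itemsep=2pt]
\item \emph{Only the false account needs to be analyzed.} The true account reaches the threshold with probability at most $\alpha$ over the whole run. The false account has payoffs of conditional mean at most $d$, so Markov's inequality bounds its chance of crossing early by $\alpha+o(1)$. This gives the constant $1-2\alpha$ with no occupation times and no change of measure.
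\item \emph{Its wealth is needed only at the stopping time, and no limit has to be identified.} A Taylor expansion expresses the stopping time through one explicit function of i.i.d.\ variables, with a remainder that is small in $L^1$. The mean of this function cancels in the comparison, so its order and a variance bound suffice.
\item \emph{One random time contains the initial phase.} After this time, the removal of the easy candidates is a deterministic count. Writing all hypotheses as cones of one form lets us treat the two tasks together.
\end{itemize}

\subsection{Related Work}

PACE and the statements proved here are due to Kuang and Xia~\cite{kx}; an earlier anytime-valid approach to ranking is RankCS~\cite{rankcs}. We know of no proof of the query comparison other than the original one. We keep its validity argument, its division into critical and far candidates, and its way of counting surplus queries. The drift bound from projection, the approximation of the bet by the positive part of a sample mean, and the completion of the square in the expected log return also appear there in related forms. All the facts of this kind that we use are proved below.

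The closest precedent for our main step is the analysis of power-one tests by Robbins and Siegmund~\cite{rs}. For a likelihood ratio with predictable parameter estimates, optional stopping relates the expected sample size to the accumulated estimation error; see also Lorden and Pollak~\cite[Theorem~3]{lp}. We use a pathwise version of that relation which tolerates skipped questions and a corrupted initial history. For bounded observations, Wang, Agrawal and Ramdas~\cite{war} show that plug-in bettors go bankrupt under the null because the sum of their squared bets diverges. Sharp expected rejection times as $\alpha\to0$ are given in~\cite{wsj,orabona}. Here $\alpha$ is fixed, so early rejection affects the leading term.

The regret calculation is the usual one for follow-the-leader rules with curved losses~\cite{hak}. Arguing pathwise after a light-tailed random time is familiar from best-arm identification~\cite{qkr}. Concentration inequalities have been applied to logarithmic averages in proofs of the almost sure central limit theorem, for example in~\cite{ar}.

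\section{Problem Formulation}

\subsection{Data and Queries}

Question $t$ produces a row of scores $X_t\in[0,1]^M$. The rows are i.i.d.\ with mean $\mu$, and nothing is assumed about dependence within a row. A procedure picks $Q_t\subseteq[M]$ before row $t$ and then sees the scores indexed by $Q_t$. Its cost is $\Cost_t=\sum_{s\le t}|Q_s|$.

\subsection{Evaluation Tasks}

Let $1\le K<M$ and $0<\alpha<1$. Each task has a true answer $y^\star$ and a gap $d\ge0$.
\begin{itemize}
\item In \emph{Top-$K$ identification}, $y^\star$ is a set $S^\star$ of $K$ models with largest means, and $d$ is the difference between the $K$-th and $(K+1)$-st largest means.
\item In \emph{target qualification}, a model $J$ is given. The answer is IN if fewer than $K$ opponents have mean above $\mu_J$, and OUT otherwise. Here $d=|\mu_J-\mu_{J'}|$, where $J'$ has the $K$-th largest mean among the opponents.
\end{itemize}
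These gaps are written $\Delta_K$ and $\delta_J$ in~\cite{kx}. The next two sections restate the four PACE methods: M1 and M3 for identification, and M2 and M4 for qualification.

\section{Full Observation}

\subsection{Candidate Hypotheses}

For disjoint $U,V\subseteq[M]$, put
\[
 \cC(U,V)=\{\theta\in\mathbb R^M:\theta_i\ge\theta_j\text{ for all }(i,j)\in U\times V\}.
\]
A candidate is such a cone, and it is \emph{true} if it contains $\mu$. Identification uses the cones $\cC(S,[M]\setminus S)$ with $|S|=K$, which we refer to by $S$. Qualification uses the \emph{plus family} of cones $\cC(U,\{J\})$ with $|U|=K$ and the \emph{minus family} of cones $\cC(\{J\},V)$ with $|V|=M-K$.

\subsection{Updates and Stopping Rule}

M1 and M2 take $Q_t=[M]$. Their estimate $\hmu$ on row $t$ is the average of the earlier rows, and is a constant vector on row $1$. Each retained candidate $\cC(U,V)$ computes a Euclidean projection residual, weights and a payoff:
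\begin{equation}\label{eq:payoff}
 r=\hmu-\Pi_{\cC(U\cap Q_t,V\cap Q_t)}\hmu,\qquad
 a_t=2r/\|r\|_1,\qquad z_t=a_t^\top X_t,
\end{equation}
with $a_t=0$ if $r=0$. Its wealth is $E_t=\prod_{s\le t}(1+\lambda_sz_s)$, where
\begin{equation}\label{eq:ftrl}
 \lambda_{t+1}=\arg\max_{0\le b\le1/2}F_t(b),\qquad
 F_t(b)=\sum_{s\le t}\log(1+bz_s)+\tfrac12\log(1-b^2).
\end{equation}

For identification, the set $\mathcal Y_t$ of possible answers consists of the sets retained after row $t$. For qualification, it contains IN while the minus family is nonempty and OUT while the plus family is nonempty. After each row, candidates with $E_t\ge1/\alpha$ are deleted one by one in a fixed order. As soon as a single answer is possible, deletion ends and that answer is returned. We write $\tau$ for this row and keep $\mathcal Y_t$ fixed afterwards.

\section{Selective Querying}

M3 and M4 use the same updates and stopping rule. On row $t$, an independent coin calls for an \emph{exploration}, $Q_t=[M]$, with probability $t^{-1/2}$. On the other rows $Q_t$ is chosen as follows.

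\subsection{Top-\texorpdfstring{$K$}{K} Identification}

In M3, $\hmu_i$ is the average of the scores observed so far for model $i$. Let $\widehat S$ hold the $K$ largest estimates, with ties broken by index. Then $Q_t$ is the union of the symmetric differences $\widehat S\mathbin\triangle S$ over retained $S$.

\subsection{Target Qualification}

M4 always queries $J$. It takes $\hmu_i$ to be the average of the $n_i$ observed differences $X_{s,i}-X_{s,J}$, initially zero. Thus $\hmu_i$ estimates $\mu_i-\mu_J$, and $\hmu_J=0$. Let $\SE_i^2$ be the unbiased sample variance of these differences divided by $n_i$, or $1$ if $n_i<2$. Note that $\SE_i^2\le1/(n_i-1)$ for $n_i\ge2$.

If the $K$-th largest opponent estimate is zero, then $Q_t=[M]$. If it is negative, the plus family is \emph{selected}; if it is positive, the minus family is selected. The query then consists of $J$ and, for each retained cone $\cC$ of the selected family, the following opponents:
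\begin{enumerate}[label=(\roman*)]
\item those in the support of $\hmu-\Pi_{\cC}\hmu$;
\item for a plus cone, each $i\in U$ with $\hmu_i-2\SE_i<\min_U\hmu$, and for a minus cone, each $i\in V$ with $\hmu_i+2\SE_i>\max_V\hmu$.
\end{enumerate}

\section{Theoretical Guarantees}

We state error control, termination and the query comparison in turn. Theorems~\ref{thm:valid} and~\ref{thm:stop} are Theorems~1 and~2 of~\cite{kx}. Theorem~\ref{thm:main} contains their Theorems~3 and~4. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Anytime Validity}

\begin{theorem}\label{thm:valid}
Each of M1--M4 satisfies $\Prb\{y^\star\notin\mathcal Y_t\text{ for some }t\}\le\alpha$. In particular, it returns a wrong answer with probability at most $\alpha$.
\end{theorem}

\subsection{Stopping and Expected Queries}

\begin{theorem}\label{thm:stop}
If $d\ge g>0$, each of M1--M4 satisfies $\Prb(\tau>t)\le Ae^{-c\sqrt t}$ for all $t\ge0$, where $A,c>0$ depend only on $M,K,\alpha,g$. Hence $\E(\tau+\Cost_\tau)<\infty$.
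\end{theorem}

\subsection{Selective Query Savings}

Fix $M\ge3$, $K$, $\alpha\in(0,1/2)$ and $\gamma,v_0>0$. The \emph{boundary pair} consists of the models at ranks $K$ and $K+1$ for identification, and of $J$ and $J'$ for qualification. Name its members $u,v$ so that $\mu_u-\mu_v=d>0$, and put $D_t=X_{t,u}-X_{t,v}$. We assume that $\Var D_1\ge v_0$ and that each other model has mean at least $\mu_u+\gamma$ or at most $\mu_v-\gamma$. Write $\tau_j$ and $C_j$ for the questions and queries used by M$j$, and $L=\log(1/d)$.

\begin{theorem}\label{thm:main}
Let $(j,k)=(1,3)$ for identification and $(j,k)=(2,4)$ for qualification. As $d\downarrow0$, uniformly over these distributions, $\E\tau_j$ and $\E\tau_k$ are $\Theta(d^{-2}L)$, and
\[
 \frac{\E C_k}{\E\tau_k}\to2,\qquad
 \limsup\frac{\E\tau_k}{\E\tau_j}\le\frac1{1-2\alpha},\qquad
 \limsup\frac{\E C_k}{\E C_j}\le\frac2{M(1-2\alpha)}.
\]
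More precisely, there is a number $T=\Theta(d^{-2}L)$, determined by the law of $D_1$, such that for $i\in\{j,k\}$,
\begin{equation}\label{eq:rates}
 1-2\alpha-O(L^{-1/4})\le\frac{\E\tau_i}{T}\le1+O(L^{-1/4}),
 \qquad \E|C_k-2\tau_k|=O(d^{-2}).
\end{equation}
\end{theorem}

The scale $T$ has a simple meaning. With $q=\E D_1^2$, a bettor who knew the law would gain about $d^2/(2q)$ in log wealth per question. PACE has to estimate $d$, and on each question it gives up about $1/(2q)$ times its squared estimation error. The squared errors add up to order $L$, and $T$ is the time needed to earn this loss back. The query rule plays no part in this balance.

\section{Discussion and Conclusion}

The comparison between selective and full observation rests on identity~\eqref{eq:identity} for the stopping time and on a variance bound for its main term. The whole argument takes place under the actual score distribution and uses only finite-sample inequalities, which is why it also yields the rates in~\eqref{eq:rates}.

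We have analyzed the betting rule~\eqref{eq:ftrl}, for which the theorems of~\cite{kx} are stated. We have not revisited the polynomial approximation used in that paper's experiments, or its two lower bounds for arbitrary procedures, whose proofs are already short.

\appendix
\section{Proofs}\label{app:proofs}

Draw rows and exploration coins for all $t\ge1$, whether or not they are used. Let $\cF_t$ be generated by the first $t$ complete rows and the first $t+1$ coins. Then $Q_t,a_t,\lambda_t$ are $\cF_{t-1}$-measurable, $X_t$ is independent of $\cF_{t-1}$, and $z_t$ has conditional mean $a_t^\top\mu$. We set $a_t=0$ after deletion or output.

We use three standard inequalities.
\begin{itemize}[itemsep=2pt]
\item \emph{Ville}~\cite{ville}. A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
\item \emph{Hoeffding}~\cite{hoeffding}. Let $y_t\in[-1,1]$ be adapted, and let rows $t_1<t_2<\cdots$, possibly finite in number, be chosen predictably. Then
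\begin{equation}\label{eq:hoeffding}
 \Prb\Bigl\{t_n\text{ exists and }\Bigl|\sum_{t\in\{t_1,\ldots,t_n\}}\bigl(y_t-\E[y_t\mid\cF_{t-1}]\bigr)\Bigr|\ge\epsilon n\Bigr\}\le2e^{-n\epsilon^2/2}.
\end{equation}
This is Ville's inequality for the products of $\exp\{\pm\epsilon(y_t-\E[y_t\mid\cF_{t-1}])-\epsilon^2/2\}$ over chosen rows.
\item \emph{Efron--Stein}~\cite{steele}. If $f$ is a bounded function of finitely many independent variables and $f^{(i)}$ is its value after the $i$-th is independently resampled, then $\Var f\le\frac12\sum_i\E(f-f^{(i)})^2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:valid}}

The \emph{margin} of a pair $(i,j)\in U\times V$ at a vector $x$ is $x_j-x_i$. The pair is \emph{violated} if its margin is positive. On a given row, margins are taken at $\hmu$ unless stated otherwise.

\begin{lemma}\label{lem:proj}
Let $r=x-\Pi_{\cC(U,V)}x$. If no pair is violated at $x$, then $r=0$. Otherwise let $w$ be the largest margin. Then $r$ is nonzero at both members of each pair with margin $w$. The vector $a=2r/\|r\|_1$ is a convex combination of the vectors $e_j-e_i$ over violated pairs, and $a^\top x\ge2w/M$.
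\end{lemma}

\begin{proof}
If no pair is violated, $x$ lies in the cone. Otherwise, by continuity, there is $h$ with $\min_Ux<h<\max_Vx$ and $\sum_{j\in V}(x_j-h)_+=\sum_{i\in U}(h-x_i)_+$. Define $r_j=(x_j-h)_+$ on $V$, $r_i=-(h-x_i)_+$ on $U$, and $r=0$ elsewhere. The coordinates of $r$ sum to zero, so $a=\sum_{(i,j)\in U\times V}|a_i|a_j(e_j-e_i)$ is a convex combination over violated pairs. Hence $r^\top\theta\le0$ for every $\theta$ in the cone. Also $x-r$ lies in the cone and $r^\top(x-r)=h\,r^\top\mathbf1=0$. These three properties characterize the projection residual. A pair with margin $w$ has $x_i<h<x_j$, so $r_i<0<r_j$ and $w=r_j-r_i\le\|r\|_1$. Finally, $r^\top x=\|r\|_2^2\ge\|r\|_1^2/M\ge w\|r\|_1/M$.
\end{proof}

By the lemma, $|z_t|\le1$, and $a_t^\top\mu\le0$ for a true candidate. Its wealth is therefore a nonnegative supermartingale, and Ville's inequality gives
\begin{equation}\label{eq:true}
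 \Prb\{\text{a given true candidate is ever deleted}\}\le\alpha.
\end{equation}
Apply this to $S^\star$, to a true minus cone if $J$ is IN, or to a true plus cone if $J$ is OUT. Such a cone exists by the definition of the label, and $y^\star\in\mathcal Y_t$ for as long as it is retained.\qed

\subsection{Proof of Theorem~\ref{thm:stop}}

We collect all the concentration estimates in one random time. Call a candidate \emph{active} on row $t$ if $a_t\ne0$.

\begin{lemma}\label{lem:settle}
Let $g\in(0,1]$ and $\epsilon=g/(4M)$. There are $A,B,c>0$, depending only on $M,K,\alpha,g$, and a random integer $R\ge1$ with $\Prb(R>s)\le Ae^{-c\sqrt s}$, such that the following hold on almost every path.
\begin{enumerate}[label=(\alph*)]
\item If $R<t\le\tau$, at least $\sqrt t/2$ full queries precede row $t$, and all estimation errors and standard errors on row $t$ are at most $\epsilon$.
\item If, on each of its active rows after $R$, a candidate has a queried pair with margin at least $g-2\epsilon$, then it has at most $BR$ active rows in all.
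\end{enumerate}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:hoeffding} to the observations entering each $\hmu_i$, and to the payoffs of each candidate on its active rows. Let $R_1$ be the largest $n$ for which the event in~\eqref{eq:hoeffding} occurs for one of these finitely many sequences, or $0$ if there is none. A union bound shows that $R_1$ has an exponential tail. Let $R_2$ be the last $t$ such that fewer than $\sqrt t/2$ of the first $t-1$ coins call for exploration. For $t\ge4$ this count has mean at least $\sqrt t$, so Chernoff's bound makes the probability of such a shortfall at most $e^{-\sqrt t/8}$. Thus $R=\max\{R_2,\,4(R_1+1+\lceil\epsilon^{-2}\rceil)^2\}$ has the stated tail and satisfies (a).

For (b), put $W_t=\sum_{s\le t}z_s^2$, $\kappa=4/9$ and $\delta=\lambda_{t+1}-\lambda_t$. We have $-F_t''\ge1+\kappa W_t$ on $[0,1/2]$, and $F_{t-1}'(\lambda_t)\delta\le0$ by optimality. Hence
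\[
 F_t(\lambda_{t+1})-F_t(\lambda_t)\le2|z_t\delta|-\tfrac12(1+\kappa W_t)\delta^2
 \le\frac{2z_t^2}{1+\kappa W_t}\le\frac2\kappa\log\frac{1+\kappa W_t}{1+\kappa W_{t-1}}.
\]
Since $F_t(\lambda_t)=F_{t-1}(\lambda_t)+\log(1+\lambda_tz_t)$, summing gives $\log E_t\ge\max F_t-5\log(1+W_t)$.

On an active row after $R$, Lemma~\ref{lem:proj}, part (a) and $a_t^\top\mathbf1=0$ give $a_t^\top\mu\ge2(g-2\epsilon)/M-2\epsilon\ge4\epsilon$. Suppose that $t$ is the $n$-th active row and $n\ge2R/\epsilon$. Then $n>R_1$, so the payoffs through row $t$ sum to at least $4\epsilon n-2R-\epsilon n\ge2\epsilon n$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
\[
 \log E_t\ge F_t(\epsilon)-5\log(1+n)\ge\epsilon^2n-1-5\log(1+n).
\]
This exceeds $\log(1/\alpha)$ once $n\ge n_0(\epsilon,\alpha)$. The candidate is then deleted or the procedure stops, so there are no further active rows.
\end{proof}

Suppose $d\ge g$ and $R<t\le\tau$. We show that some candidate was active on all rows $R+1,\ldots,t$, each time with a queried margin of at least $g-2\epsilon$.

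For identification, some $S\ne S^\star$ is retained at the start of row $t$. Take $i\in S\setminus S^\star$ and $j\in S^\star\setminus S$. This pair has the required margin, and it is queried because $\widehat S=S^\star$ after $R$.

For qualification, take a retained plus cone if $J$ is IN and a retained minus cone if $J$ is OUT. It contains a pair with margin at least $d$ at $\mu$, so its largest margin at $\hmu$ is at least $g-2\epsilon$. After $R$, M4 selects the family of this cone whenever it does not explore. Rule (i) and Lemma~\ref{lem:proj} then put a pair of largest margin in $Q_t$.

In both cases $t-R\le BR$ by Lemma~\ref{lem:settle}(b), whose hypothesis holds by the same argument on any later active rows. Hence $\tau\le(B+1)R$, and $\Cost_\tau\le M\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We reduce both tasks to one account, expand its wealth at a stopping time, and take expectations. Throughout, $d$ is small and implied constants depend only on $M,K,\alpha,\gamma,v_0$. Take $R,B,\epsilon$ from Lemma~\ref{lem:settle} with $g=\gamma$, and put $G=4(B+1)^2R^2$. Then $\E G=O(1)$.

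\subsubsection{Reduction to One Account}

Let $\cH$ be the $K-1$ models above the boundary pair and $\cL$ the $M-K-1$ models below it. On rows in $(R,\tau]$, the estimates separate $\cH$, $\{u,v\}$ and $\cL$, in this order, by at least $\gamma-2\epsilon>2\epsilon$.

Two candidates are \emph{critical}: the sets $\cH\cup\{u\}$ and $\cH\cup\{v\}$ for identification, and the cones $\cC(\cH\cup\{J'\},\{J\})$ and $\cC(\{J\},\cL\cup\{J'\})$ for qualification. The others are \emph{far}. One critical candidate is true. In every case the false one is a cone $\cC(U,V)$ with
\begin{equation}\label{eq:false}
 v\in U\subseteq\cH\cup\{v\},\qquad u\in V\subseteq\cL\cup\{u\}.
\end{equation}
From now on $a_t,z_t,\lambda_t,E_t$ belong to this false candidate. Let $\rho$ be the first row on which a critical candidate is deleted. Call row $t$ \emph{open} if $t>\rho$ or if $\hmu_u>\hmu_v$ on that row, and let $I_t$ be the indicator of this predictable event. Put $N=\sum_{t\le\rho}I_t$.

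\begin{lemma}\label{lem:reduce}
For each of M1--M4:
\begin{enumerate}[label=(\alph*)]
\item $\rho\le\tau\le\max\{\rho,G\}$;
\item $a_t=I_t(e_u-e_v)$, and so $z_t=I_tD_t$, whenever $R<t\le\rho$;
\item $\E(\tau-N)=O(d^{-2})$.
\end{enumerate}
For M3 and M4, moreover, $Q_t=\{u,v\}$ on every open row in $(G,\tau]$ that is not an exploration.
\end{lemma}

\begin{proof}
(a) We claim that after $R$, a retained far candidate has a queried pair with margin at least $\gamma-2\epsilon$ on every full row and on every row where it is active.

For identification, $\widehat S$ is a critical set. If a far set $S$ omits some $j\in\cH$, pair $j$ with any $i\in S\setminus\widehat S$. Otherwise $S=\cH\cup\{i\}$ with $i\in\cL$, and we pair $i$ with the element of $\widehat S\setminus\cH$. Either pair has the required margin and lies in $\widehat S\mathbin\triangle S$.

For qualification, a far plus cone involves a model of $\cL$ and a far minus cone involves a model of $\cH$, so the largest margin is at least $\gamma-2\epsilon$. A pair attaining it is queried if the row is full or the cone's family is selected. In the remaining case the pair formed by $J$ and $J'$ is not violated, because the sign of $\hmu_{J'}$ selected the other family. Every violated pair then involves $\cH$ or $\cL$ and has the required margin. This proves the claim.

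If a far candidate is retained at the start of a row $t\in(R,\tau]$, Lemma~\ref{lem:settle} now gives $\sqrt t/2-R\le BR$, that is, $t\le G$. So every row in $(G,\tau]$ starts with only critical candidates, and with both of them, since no answer has been returned. Such a row is at most $\rho$. Finally, $\rho\le\tau$ because an output requires a critical deletion.

(b) M3 queries $u$ and $v$ on every row $t\le\rho$, since $\{u,v\}$ is the symmetric difference of two retained sets. M4 queries them for $R<t\le\rho$: unless the row is full, they form the only violated pair of the critical cone in the selected family. After $R$, the only pair of~\eqref{eq:false} that can be violated is $(v,u)$, and it is violated exactly on open rows. Now apply Lemma~\ref{lem:proj}.

(c) For $2\le t\le\rho$, in all four methods, $\hmu_u-\hmu_v$ is the average of $D_s$ over the earlier rows on which both models were queried. A row in $(R,\rho]$ that is not open has a nonpositive average and adds an observation to it. Distinct such rows thus correspond to distinct sample sizes $n$. By~\eqref{eq:hoeffding}, $\E(\rho-N)\le\E R+\sum_{n\ge1}2e^{-nd^2/2}=O(d^{-2})$. Also $\tau-\rho\le G$.

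For the last assertion, recall that only the critical candidates remain after $G$. In M3 the union defining $Q_t$ is then $\{u,v\}$. In M4 an open row has $\hmu_{J'}\ne0$, and rule (i) contributes only $J'$. Rule (ii) contributes no other opponent, because $2\SE_i\le2\epsilon<\gamma-2\epsilon$.
\end{proof}

A wealth of at least $1/\alpha$ leads to deletion or output on the same row. Therefore
\begin{equation}\label{eq:overshoot}
 E_t<1/\alpha\quad(t<\rho),\qquad E_\rho\le3/(2\alpha).
\end{equation}

\subsubsection{Wealth at the Stopping Time}

Let $Y_1,Y_2,\ldots$ be the values of $D_t$ on successive open rows. There are infinitely many, since $\rho\le\tau<\infty$. They are i.i.d.\ copies of $D_1$: the event that row $t$ is the $n$-th open row, and the earlier values on that event, are determined by $\cF_{t-1}$, which is independent of $D_t$. Let $\bar Y_n$ be the mean of the first $n$ values, and put
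\[
 q=\E D_1^2\in[v_0,1],\qquad m=\lceil d^{-2}L^{-1/2}\rceil,\qquad
 \Lambda_k=\sum_{1\le n<k}\bigl((\bar Y_n)_+-d\bigr)^2.
\]
The law of $\Lambda_m$ does not depend on the method. We use the elementary bounds $|(\bar Y_n)_+-d|\le|\bar Y_n-d|$, $\E(\bar Y_n-d)^2\in[v_0/n,1/n]$ and $\E(\bar Y_n-d)^4=O(n^{-2})$.

\begin{lemma}\label{lem:loss}
$\E\Lambda_m=\Theta(L)$ and $\Var\Lambda_m=O(L)$.
\end{lemma}

\begin{proof}
Put $y=\bar Y_n-d$. The $n$-th term has mean at most $1/n$. By $\E y=0$ and H\"older's inequality, its mean is at least
\[
 \E y_+^2\ge\tfrac14(\E|y|)^2\ge\frac{(\E y^2)^3}{4\,\E y^4}=\Omega(1/n).
\]
Since $\log m\sim2L$, the first claim follows. Resampling $Y_i$ changes $\bar Y_n$ only for $n\ge i$, and by at most $2/n$. The change in the $n$-th term then has $L^2$ norm at most $(2/n)\cdot2n^{-1/2}$. Thus the change in $\Lambda_m$ has $L^2$ norm at most $\sum_{n\ge i}4n^{-3/2}\le12/\sqrt i$, and Efron--Stein gives $\Var\Lambda_m\le72\sum_{i<m}1/i$.
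\end{proof}

For $0\le n<N$, let $b_n$ be the coefficient $\lambda_t$ used on the $(n+1)$-st open row. For all $n\ge1$, put $q_n=n^{-1}\sum_{i\le n}Y_i^2$ and
\[
 \xi_n=|\bar Y_n-d|+|q_n-q|+\sqrt{R/n},\qquad\text{so that}\quad\E\xi_n^4=O(n^{-2}).
\]
The time $R$ enters only through pathwise bounds and its moments. It need not be a stopping time or be independent of the $Y_i$.

\begin{lemma}\label{lem:identity}
For $1\le n<N$ we have $b_n=O(d+\xi_n)$. Moreover,
\begin{equation}\label{eq:identity}
 d^2N=2q\log E_\rho+\Lambda_{N\wedge m}+Z,\qquad\text{where }\E|Z|=O(L^{3/4}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $1\le n<N$ and write $b=b_n$ and $\eta=d+\xi_n$. Let $F$ be the objective that $b$ maximizes. By Lemma~\ref{lem:reduce}(b), at most $R$ of its payoffs differ from $I_sD_s$. Since $R/n\le\eta^2$,
\[
 \frac{F'(b)}n=\frac1n\sum_{i\le n}\frac{Y_i}{1+bY_i}+O(\eta^2).
\]
If $b>0$, then $F'(b)\ge0$, and $y/(1+by)\le y-\frac23by^2$ gives $bq\le bq_n+\eta=O(\eta+\eta^2)$. As $b\le1/2$, we conclude that $b=O(\eta)$. Substituting $y/(1+by)=y-by^2+O(b^2)$ now gives $F'(b)/n=\bar Y_n-qb+O(\eta^2)$. It follows that
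\[
 qb=(\bar Y_n)_++O(\eta^2).
\]
Indeed, for $b<1/2$ the optimality condition reads $qb=(qb+F'(b)/n)_+$. For $b=1/2$, the bound $b=O(\eta)$ keeps $\eta$ away from zero, and the claim is trivial.

Let $\phi(b)=\E\log(1+bD_1)=db-qb^2/2+O(b^3)$. Completing the square gives
\begin{equation}\label{eq:square}
 2q\,\phi(b_n)=d^2-(qb_n-d)^2+O(b_n^3)
 =d^2-\bigl((\bar Y_n)_+-d\bigr)^2+O(d^3+\xi_n^3).
\end{equation}
By Lemma~\ref{lem:reduce}(b) again,
\[
 \log E_\rho=\sum_{0\le n<N}\phi(b_n)+\mathcal M+O(R),\qquad
 \mathcal M=\sum_{t\le\rho}I_t\{\log(1+\lambda_tD_t)-\phi(\lambda_t)\}.
\]
Sum~\eqref{eq:square}, absorbing the term $n=0$ in $O(R)$. This gives the identity in~\eqref{eq:identity} with
\begin{equation}\label{eq:remainder}
 |Z|\le\sum_{m\le n<N}\xi_n^2+2|\mathcal M|+O\Bigl(R+Nd^3+\sum_{n\ge1}\xi_n^3\Bigr).
\end{equation}

Put $x=L+d^2\E N$, which is finite by Theorem~\ref{thm:stop}. By Cauchy--Schwarz, the first term in~\eqref{eq:remainder} has mean at most
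\[
 \Bigl(\E N\sum_{n\ge m}\E\xi_n^4\Bigr)^{1/2}=O\bigl(\sqrt{\E N/m}\bigr)=O(L^{1/4}\sqrt x).
\]
Since $\mathcal M$ is a stopped martingale, $\E\mathcal M^2\le4\E\sum_{n<N}b_n^2=O(d^2\E N+\log m+L^{1/4}\sqrt x)=O(x)$. The last term in~\eqref{eq:remainder} has mean $O(1+dx)$. As $x\ge L$, these bounds give $\E|Z|=O(L^{-1/4}x)$.

Take expectations in the identity and use~\eqref{eq:overshoot} and Lemma~\ref{lem:loss}. We obtain $x\le O(L)+O(L^{-1/4})x$. Hence $x=O(L)$ for small $d$, and $\E|Z|=O(L^{3/4})$.
\end{proof}

\subsubsection{Stopping Time and Query Cost}

Consider the event $\mathcal G=\{E_\rho\ge1/\alpha,\ N\ge m\}$. By~\eqref{eq:identity} and~\eqref{eq:overshoot},
\begin{equation}\label{eq:sandwich}
 \Lambda_m\mathbf1_{\mathcal G}-|Z|\le d^2N\le\Lambda_m+|Z|+O(1).
\end{equation}
There are two ways for $\mathcal G$ to fail. If $E_\rho<1/\alpha$, the true critical candidate was deleted, which has probability at most $\alpha$ by~\eqref{eq:true}. If $E_\rho\ge1/\alpha$ and $N<m$, then $E_\sigma\ge1/\alpha$, where $\sigma$ is the earlier of $\rho$ and the $m$-th open row.

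By~\eqref{eq:false} and Lemma~\ref{lem:proj}, $a_t^\top\mu\le d$ on every row. For $R<t\le\rho$ it equals $dI_t$. The time $\sigma$ is integrable, and the wealth is bounded up to $\sigma$ by~\eqref{eq:overshoot}. Optional stopping and $b_n=O(d+\xi_n)$ therefore give
\[
 \E E_\sigma-1=\E\sum_{t\le\sigma}E_{t-1}\lambda_t\,a_t^\top\mu
 \le\frac d\alpha\,\E\Bigl(R+\sum_{n<N\wedge m}b_n\Bigr)
 =O(d+d^2m+d\sqrt m)=O(L^{-1/4}).
\]
By Markov's inequality, $\Prb(E_\sigma\ge1/\alpha)\le\alpha+O(L^{-1/4})$. Thus $\Prb(\mathcal G)\ge1-2\alpha-O(L^{-1/4})$.

Set $T=d^{-2}\E\Lambda_m$, which is $\Theta(d^{-2}L)$ by Lemma~\ref{lem:loss}. Take expectations in~\eqref{eq:sandwich} and use
\[
 \E(\Lambda_m\mathbf1_{\mathcal G})\ge\Prb(\mathcal G)\,\E\Lambda_m-\sqrt{\Var\Lambda_m}.
\]
Lemmas~\ref{lem:loss} and~\ref{lem:identity} show that $\E N/T$ lies between $1-2\alpha-O(L^{-1/4})$ and $1+O(L^{-1/4})$. By Lemma~\ref{lem:reduce}(c), so does $\E\tau/T$. This is the first part of~\eqref{eq:rates}.

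For M3 and M4, Lemma~\ref{lem:reduce} shows that $|Q_t|=2$ except on the first $G$ rows, on at most $\tau-N$ rows that are not open, and on explorations. Coin $t$ is independent of $\{\tau\ge t\}$, so the expected number of explorations is $\E\sum_{t\le\tau}t^{-1/2}\le2\sqrt{\E\tau}$. Hence
\[
 \E|\Cost_\tau-2\tau|\le M\bigl\{\E G+\E(\tau-N)+2\sqrt{\E\tau}\bigr\}=O(d^{-2}),
\]
which completes~\eqref{eq:rates}. The remaining assertions follow because the two methods share the same $T$, $1-2\alpha>0$, and $C_j=M\tau_j$ under full observation.\qed

\end{document}
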